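\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill\rule{2mm}{2mm}\par\medskip}
\newenvironment{remark}{\noindent{\bf Remark. }}{\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ch}{\widehat{C}(\mathcal{N},f,r)}

\begin{document}
\title{Secure Network Computation of a Sum With Two Sources or Two Wiretapped Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the computation of a finite field sum over a directed acyclic network with one sink, where a wiretapper who observes any $r$ edges must learn nothing about the source messages. Xu, Ge and Liu gave an upper bound on the capacity of this problem and left its tightness open. We show that the bound is not tight, and we determine how far it can be improved in two regimes. For two sources, we find the capacity of every network at every security level. It is a minimum over labelings of the edges by five labels, it is a multiple of $1/2$, and linear codes attain it. For any number of sources and $r\le 2$, we give a graph condition, testable in polynomial time, that is necessary and sufficient for a given integer rate to be achievable. Both converses cover nonlinear codes, and neither answer depends on the field. Finally, we construct a network with five sources whose capacity at $r=3$ equals its minimum cut if and only if the field has odd characteristic. Hence no characterization independent of the field exists in general.
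\end{abstract}

\section{Introduction}
In this paper, we consider secure computation of a sum over a network. Each source node of a directed acyclic graph holds a uniform message over $\F_q$ and a private random key. A single sink must recover the sum of the messages without error. Every edge carries one symbol per use, and any $r$ edges together must reveal nothing about the messages. The capacity is the supremum of the number of sums computed per use of the network.

The difficulty is that the key of one source can protect the message of another. Security may therefore cost nothing, or it may cost $r$ units of rate, depending on how the keys can travel and where they can be cancelled.

\subsection{Related Works}
Without a wiretapper, the capacity is the minimum cut $C_{min}$ \cite{AF,RD}. With one source, the problem is secure network coding, introduced by Cai and Yeung \cite{CY}.

Guang, Bai and Yeung \cite{GBY} introduced the model with several sources. They proved the lower bound $C_{min}-r$ and a cut-set upper bound, and they showed that security is sometimes free. Xu, Ge and Liu \cite{XGL} gave an upper bound that accounts for the edges through which other sources reach a cut. They showed that it is tight on multi-edge trees and left the general case open. Later work protects only the value of the sum \cite{BGY}, or treats other target and security functions \cite{XCG,ZF}. To our knowledge, the capacity for the sum was known only on special classes of networks, even for two sources or for $r=1$.

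We use several ideas from elsewhere. Our codes have generic coefficients, as in Koetter and M\'edard \cite{KM}. For two sources we analyze them with a minimax theorem of Iwata and Murota \cite{IM,HI}. Bounds that combine several cuts by submodularity appear in \cite{SLC} for broadcast networks. Our last construction uses the Fano and non-Fano configurations, which are known to produce dependence on the characteristic in networks with several sinks \cite{DFZ,RD}. Its converse uses the copy argument of Zhang and Yeung \cite{ZY}.

\subsection{Contributions and Organization}
We prove three results.
\begin{enumerate}
\item For two sources and every $r$, we give an exact formula for the capacity (Theorems~\ref{upper} and~\ref{lower}). On a network with six nodes, the earlier lower and upper bounds are $2r$ and $3r$, while the capacity is $5r/2$.
\item For any number of sources and $r\le2$, we characterize the achievable integer rates (Theorem~\ref{two}). The upper bounds of \cite{GBY,XGL} are integers, so this decides when they are tight for $r\le2$.
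\item For every prime $p$ and every $r\ge p+1$, we give a network with $p+3$ sources whose capacity is $C_{min}$ if and only if the characteristic differs from $p$ (Theorem~\ref{field}). In particular, the second result fails for $r=3$.
\end{enumerate}
All upper bounds hold for arbitrary codes.

Section~\ref{s2} gives the model, the existing bounds and two lemmas. Sections~\ref{s3} and~\ref{s4} prove the matching upper and lower bounds for two sources. Section~\ref{s5} treats $r\le2$, Section~\ref{s6} shows the dependence on the field, and Section~\ref{s7} concludes.

\section{Model and Preliminaries}\label{s2}
\subsection{Model and Secure Condition}
Let $\N=(V,E)$ be a directed acyclic graph, with parallel edges allowed. The nodes without incoming edges are the sources $\sigma_1,\dots,\sigma_s$, indexed by $S=\{1,\dots,s\}$. Every node has a path to the sink $\rho$. We write $tail(e)$ for the tail of an edge, and $In(v)$ and $Out(v)$ for the edges entering and leaving a node. A path \emph{to} an edge set is a path whose last edge is in that set. Let $mincut(S,W)$ be the least number of edges that meet all paths from the sources to $W\subseteq E$. Let $C_{min}$ be the least number of edges that separate some source from $\rho$.

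In an $(l,n)$ code, $\sigma_j$ holds $X_j=(M_j,K_j)$. The message $M_j$ is uniform on $\F_q^l$, the key $K_j$ is uniform on a finite set, and all messages and keys are independent. An edge $e$ carries $Y_e\in\F_q^n$. This is a function of $X_j$ if $e$ leaves $\sigma_j$, and a function of $Y_{In(tail(e))}$ otherwise. The sink must compute $f=M_1+\dots+M_s$ without error. The code is \emph{secure} if
\[
I(M_S;Y_W)=0\qquad\text{for all }W\subseteq E\text{ with }|W|\le r .
\]
As in \cite{GBY}, the capacity $\Ch$ is the supremum of $l/n$ over secure codes.

Entropies are taken to base $q$, and $X_{-j}$ denotes the inputs of all sources except $\sigma_j$. We fix a topological order of the edges. For an edge set $D$, we write $D_{<e}$ for the edges of $D$ that precede $e$.

\subsection{Existing Bounds}
For an edge set $C$, let $I_C$ be the set of sources that $C$ separates from $\rho$. We call $C$ a cut if $I_C\neq\emptyset$. Guang, Bai and Yeung \cite{GBY} proved
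\begin{equation}\label{gby}
C_{min}-r\le\Ch\le\min\,(|C|-|W|).
\end{equation}
The minimum is over cuts $C$ and sets $W\subseteq C$ with $|W|\le r$ that are reachable only from sources in $I_C$. The bound of Xu, Ge and Liu \cite{XGL} is
\begin{equation}\label{xgl}
\Ch\le\min\{C_{min},\max\{A_{min}-r,0\}\}.
\end{equation}
Here $A_{min}$ is the least size of $C\cup B$, where $C$ is a cut and $B$ is a smallest edge set meeting all paths to $C$ from the sources outside $I_C$.\footnote{We read the definition as requiring that no edge of $B$ be reachable from $I_C$. Some such condition is needed. Suppose both of two sources have many edges to a node $u$, a path of two edges joins $u$ to $\rho$, and $\sigma_2$ has many edges to $\rho$. Then rate $1$ is achievable for $r=2$, with both edges of the path carrying $M_1$ plus a key of $\sigma_2$. None of our proofs uses (\ref{xgl}).}

\subsection{Key Entropy and Generic Codes}
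For $I\subseteq S$ and a function $Y$ of $X_S$, define the \emph{key entropy}
\[
\kappa_I(Y)=H(Y\mid M_S,X_{S\setminus I}),
\]
and write $\kappa_j$ for $\kappa_{\{j\}}$. Security of $W$ means that $H(Y_W)=\kappa_S(Y_W)$.

\begin{lemma}\label{ent}
(a) If $I$ and $J$ are disjoint, then $\kappa_{I\cup J}(Y)\le\kappa_I(Y)+\kappa_J(Y)$.

(b) If $C$ separates $\sigma_j$ from $\rho$, then $H(Y_C\mid X_{-j})=l+\kappa_j(Y_C)$. Consequently, with $\epsilon=|C|n-l$, every $D\subseteq C$ satisfies
\[
\kappa_j(Y_C)\le\epsilon,\qquad H(Y_D\mid X_{-j},Y_{C\setminus D})\ge|D|n-\epsilon .
\]
\end{lemma}
\begin{proof}
(a) Put $Z=(M_S,X_{S\setminus(I\cup J)})$. Then $H(Y\mid Z)=\kappa_I(Y)+I(Y;X_J\mid Z)$. Since $X_I$ and $X_J$ are independent given $Z$, the last term is at most $I(Y;X_J\mid Z,X_I)=\kappa_J(Y)$.

(b) The pair $(Y_C,X_{-j})$ determines the sum, and hence $M_j$. So $I(Y_C;M_j\mid X_{-j})=l$. The two inequalities follow because each edge has entropy at most $n$.
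\end{proof}

Let $1\le R\le C_{min}$ be an integer. Add a node $\rho'$ and $R$ \emph{output edges} from $\rho$ to $\rho'$. These edges cannot be wiretapped. For each edge $e$ that does not leave a source, put $\Gamma(e)=\{e\}\cup In(tail(e))$ and impose the equation
\begin{equation}\label{gen}
\sum_{d\in\Gamma(e)}\theta_{e,d}\,y_d=0 ,
\end{equation}
where the $\theta_{e,d}$ are distinct indeterminates. Let $\mathcal{Y}$ be the space of solutions over the rational function field $\F_q(\theta)$. A solution is determined by its values on the edges leaving the sources, and these values are free.

We use the following standard fact \cite{KM}. If only a given set of sources sends nonzero values, then the rank of the map from those values to $y_D$ equals the least number of edges meeting all paths from those sources to $D$.

The \emph{key space} $\K_j$ consists of the solutions that vanish on the output edges and on the edges leaving the other sources. Since $R\le C_{min}$, its dimension is $|Out(\sigma_j)|-R$. Let $\K_j(W)$ and $\mathcal{Y}(W)$ denote the projections onto the coordinates in $W$. Thus $\dim\mathcal{Y}(W)=mincut(S,W)$.

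\begin{lemma}\label{code}
There is an $\F_q$-linear code of rate $R$ that computes the sum and is secure against every $W\subseteq E$ with $\dim\sum_j\K_j(W)=mincut(S,W)$.
\end{lemma}
\begin{proof}
Choose values for the indeterminates in a large field $\F_{q^n}$, so that every $\theta_{e,e}$ is nonzero and the finitely many ranks involved are preserved. Let $G_j$ be the map from the values on $Out(\sigma_j)$ to the values on the output edges. It is onto. Source $\sigma_j$ regards $M_j$ as a vector in $\F_{q^n}^R$ and sends a uniformly random solution of $G_jx=M_j$. The output edges then carry the sum. Given $M_S$, the vector $Y_W$ is uniform on a coset of $\sum_j\K_j(W)$ in $\mathcal{Y}(W)$. If these two spaces are equal, its distribution does not depend on $M_S$.
\end{proof}

\section{An Improved Upper Bound for Two Sources}\label{s3}
We start with a network on which neither (\ref{gby}) nor (\ref{xgl}) is tight.

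\begin{example}\label{ex}
Let $r\ge1$, and take the nodes $\sigma_1,\sigma_2,v,u_1,u_2,\rho$. For $j=1,2$ there are
\begin{itemize}
\item a bundle of $6r$ edges from $\sigma_j$ to $u_j$, and another from $\sigma_j$ to $v$;
\item a set $P_j$ of $r$ edges from $v$ to $u_j$;
\item a set $O_j$ of $2r$ edges from $u_j$ to $\rho$.
\end{itemize}
The set $O_1\cup P_2$ is a minimum cut, so $C_{min}=3r$. Separating both sources takes $4r$ edges, and only the bundle edges are reachable from a single source. Hence both upper bounds (\ref{gby}) and (\ref{xgl}) equal $3r$.

Now take $W\subseteq O_1$ with $|W|=r$. Lemma~\ref{ent}(b) for the cut $O_1\cup P_2$ gives
\[
H(Y_W)\ge l+\kappa_1(Y_W)-2rn .
\]
Since $Y_W$ is a function of $X_1$ and $Y_{P_1}$, the same lemma for the cut $O_2\cup P_1$ gives $\kappa_2(Y_W)\le3rn-l$. Security and Lemma~\ref{ent}(a) give $H(Y_W)\le\kappa_1(Y_W)+\kappa_2(Y_W)$. Together these yield $l/n\le5r/2$.
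\end{example}

The example views the network in three ways: with $X_2$ given, with $X_1$ given, and as the wiretapper sees it. We now record these views by labels.

Let $s=2$. A \emph{labeling} $\lambda$ gives each edge one of the five labels
\[
\emptyset,\quad\{1\},\quad\{2\},\quad\{3\},\quad\{1,2,3\}.
\]
It extends to the nodes by $\lambda(\sigma_1)=\{2\}$, $\lambda(\sigma_2)=\{1\}$, and $\lambda(v)=\bigcap_{e\in In(v)}\lambda(e)$ for all other $v$. The \emph{height} of a label $A$ is $h(A)=\min\{|A|,2\}$. Define the \emph{cost} of an edge and of the labeling by
\[
c(e)=h(\lambda(e))-h\big(\lambda(e)\cap\lambda(tail(e))\big),\qquad c(\lambda)=\sum_{e\in E}c(e).
\]
For $i=1,2,3$, let $C_i$ be the set of edges $e$ with $i\in\lambda(e)\setminus\lambda(tail(e))$. Let $C_0$ be the set of edges that have the label $\{1,2,3\}$ while their tail does not. Checking each pair of labels shows that
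\begin{equation}\label{cost}
c(\lambda)=|C_1|+|C_2|+|C_3|-|C_0|,\qquad C_0\subseteq C_1\cup C_2 .
\end{equation}
In particular, $c(\lambda)\ge|C_3|$. Finally, put
\[
L_{min}=\min_{\lambda:\ \lambda(\rho)\neq\emptyset}\ \frac{c(\lambda)-\min\{r,|C_3|\}}{h(\lambda(\rho))}.
\]

\begin{theorem}\label{upper}
For every network with two sources, every $r$ and every field, $\Ch\le L_{min}$.
\end{theorem}
\begin{proof}
Fix a secure code, a labeling with $\lambda(\rho)\ne\emptyset$, and a set $W\subseteq C_3$ of size $\min\{r,|C_3|\}$. Put $Z_1=X_2$ and $Z_2=X_1$, and let $Z_3$ be a constant. Induction along the topological order shows:

\smallskip
$(*)$ If $i\in\lambda(e)$, then $Y_e$ is a function of $Z_i$ and of the edges of $C_i$ that are not later than $e$.
\smallskip

If $\lambda(\rho)=\{3\}$, then $Y_{C_3}$ determines the sum. Hence
\[
l\le I(M_S;Y_{C_3})=I(M_S;Y_{C_3\setminus W}\mid Y_W)\le(c(\lambda)-|W|)n,
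\]
as required. In the remaining cases $h(\lambda(\rho))=|\lambda(\rho)\cap\{1,2\}|$, and we estimate
\[
\Delta=\sum_{i=1}^3H(Y_{C_i}\mid Z_i)-H(Y_{C_0})
\]
from both sides.

Expand the four entropies by the chain rule in topological order. An edge $e$ contributes a term of size at most $n$ for each $i\in\{1,2,3\}$ with $e\in C_i$. If $e\in C_0$, it also contributes $-H(Y_e\mid Y_{(C_0)_{<e}})$. In that case $e\in C_i$ for some $i\in\{1,2\}$. By $(*)$, the earlier edges of $C_0$ are determined by $Z_i$ and the earlier edges of $C_i$. So the term of $e$ for this $i$ and its negative term have a nonpositive sum. If $e\in W$, its term for $i=3$ is at most $H(Y_e\mid Y_{W_{<e}})$. Summing and using (\ref{cost}), we get
\begin{equation}\label{dup}
\Delta\le(c(\lambda)-|W|)n+H(Y_W).
\end{equation}

For $i\in\{1,2\}$ we have $H(Y_{C_i}\mid Z_i)=I(Y_{C_i};M_i\mid Z_i)+\kappa_i(Y_{C_i})$. By $(*)$, the first term equals $l$ if $i\in\lambda(\rho)$, and the second is at least $\kappa_i(Y_{C_0})$. Lemma~\ref{ent}(a) now gives
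\begin{align*}
\Delta&\ge h(\lambda(\rho))\,l+H(Y_{C_0}\mid M_S)+H(Y_{C_3})-H(Y_{C_0})\\
&=h(\lambda(\rho))\,l+H(Y_{C_3})-I(Y_{C_0};M_S)\\
&\ge h(\lambda(\rho))\,l+H(Y_{C_3}\mid M_S)\\
&\ge h(\lambda(\rho))\,l+H(Y_W).
\end{align*}
The third line holds because $Y_{C_0}$ is a function of $Y_{C_3}$, and the last line uses security. Comparing with (\ref{dup}) proves the theorem.
\end{proof}

\begin{remark}
Let $C$ separate $\sigma_1$ from $\rho$. Give the label $\{1\}$ to each edge such that all paths from $\sigma_1$ to it meet $C$, and give $\emptyset$ to the others. This labeling has cost at most $|C|$ and $\lambda(\rho)=\{1\}$. By symmetry, $L_{min}\le C_{min}$.
\end{remark}

\section{Lower Bound for Two Sources}\label{s4}
Each edge carries a contribution from each of the two sources, and both contributions meet the same coding coefficients. The resulting matrix consists of $2\times2$ blocks, with one indeterminate per block. The rank of such a matrix is known.

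\begin{lemma}[Iwata and Murota \cite{IM}; see \cite{HI} for arbitrary fields]\label{im}
Let $A=(\theta_{\alpha\beta}A_{\alpha\beta})$ be a block matrix, where the $A_{\alpha\beta}$ are $2\times2$ matrices over a field $\F$ and the $\theta_{\alpha\beta}$ are distinct indeterminates. Then
\[
\dim\ker A=\max\Big\{\sum_\beta\dim U_\beta-\sum_\alpha\dim\Big(\sum_\beta A_{\alpha\beta}U_\beta\Big)\Big\},
\]
where the maximum is over all choices of subspaces $U_\beta\subseteq\F^2$.
\end{lemma}

The usual statement is a minimum formula for the rank, with a subspace for each block row as well. Taking each of those subspaces as large as possible gives the form above.

\begin{theorem}\label{lower}
For every network with two sources, every $r$ and every field,
\[
\Ch=L_{min}.
\]
When this value is positive, a linear code attains it exactly.
\end{theorem}
\begin{proof}
The number $2L_{min}$ is a nonnegative integer. Let $R$ be an integer with $1\le R\le2L_{min}$. Replace each edge by two parallel copies, and call the new edge set $E'$. Since $R\le2C_{min}$, we can form the generic code of rate $R$ on the doubled network.

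Let $W\subseteq E$ with $|W|\le r$, and let $W'$ consist of the copies of its edges. Put $\mu=mincut(S,W)$, so that $\mu\le r$ and $mincut(S,W')\le2\mu$. We show that
\[
k:=\dim\big(\K_1(W')+\K_2(W')\big)\ge2\mu .
\]
Lemma~\ref{code} then gives a secure code of rate $R/2$ on $\N$, and Theorem~\ref{upper} finishes the proof.

Give each $e\in E'$ a pair of unknowns $\mathbf{y}_e=(y_e^1,y_e^2)$, and define the lines
\[
U_{\sigma_1}=\{y^2=0\},\qquad U_{\sigma_2}=\{y^1=0\},\qquad Z=\{y^1+y^2=0\}.
\]
Consider three groups of equations:
\begin{enumerate}
\item $\mathbf{y}_e\in U_{\sigma_j}$ for every $e$ leaving $\sigma_j$;
\item the equations (\ref{gen}) for the pairs $\mathbf{y}_d$, with the pairs on the output edges set to zero;
\item $\mathbf{y}_e\in Z$ for every $e\in W'$.
\end{enumerate}
The first two groups define $\K_1\oplus\K_2$. Its dimension is $m-2R$, where $m$ is the number of edges of $E'$ that leave a source. The third group lowers the dimension by $k$. Multiply each equation of the first and third groups by a new indeterminate and add a zero row to it. The whole system then has the form in Lemma~\ref{im}.

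Let $(U_e)_{e\in E'}$ attain the maximum in that lemma. Put $U_v=\sum_{d\in In(v)}U_d$ for each node $v$ that is not a source. The dimensions subtracted in the lemma are as follows:
\begin{itemize}
\item $\dim(U_e+U_{tail(e)})-1$ for an edge leaving a source;
\item $\dim(U_e+U_{tail(e)})$ for any other edge of $E'$;
\item $\dim U_\rho$ for each of the $R$ output edges;
\item an additional $\pi(e)$ for $e\in E'$, where $\pi(e)=1$ if $e\in W'$ and $U_e\not\subseteq Z$, and $\pi(e)=0$ otherwise.
\end{itemize}
Equating the maximum with $m-2R-k$ gives
\begin{equation}\label{krank}
k=\sum_{e\in E'}\delta(e)-R\,(2-\dim U_\rho),\qquad
\delta(e)=\dim(U_e+U_{tail(e)})-\dim U_e+\pi(e).
\end{equation}

Define a map $\phi$ from the subspaces of $\F_q^2$ to the labels. It sends $\F_q^2$ to $\emptyset$ and $0$ to $\{1,2,3\}$. It sends the line $\{y^i=0\}$ to $\{i\}$ for $i=1,2$, and every other line to $\{3\}$. This map reverses inclusions, and $h(\phi(U))=2-\dim U$.

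For each $e\in E$, choose the copy $e'$ with the smaller value of $\delta$, and set $\lambda(e)=\phi(U_{e'})$. Then $\lambda(v)\supseteq\phi(U_v)$ for every node $v$. It follows that $c(e)\le\delta(e')-\pi(e')$ and $h(\lambda(\rho))\ge2-\dim U_\rho$. Let $W_0=\{e\in W:3\notin\lambda(e)\}$. Each $e\in W_0$ has $\pi(e')=1$, so (\ref{krank}) gives
\[
k/2\ge c(\lambda)-h(\lambda(\rho))R/2+|W_0|\ge\min\{r,|C_3|\}+|W_0| .
\]
The second inequality follows from $R/2\le L_{min}$ if $\lambda(\rho)\ne\emptyset$, and from $c(\lambda)\ge|C_3|$ otherwise.

No source has $3$ in its label. Hence $C_3\cup W_0$ meets every path from a source to $W$, and $|C_3|+|W_0|\ge\mu$. Since also $r\ge\mu$, we obtain $k\ge2\mu$.
\end{proof}

\begin{corollary}
For two sources, the capacity is a multiple of $1/2$ and does not depend on $q$. For fixed $r$, it can be computed in polynomial time.
\end{corollary}
\begin{proof}
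The first statement follows from the formula. For an integer $1\le R\le2C_{min}$, the inequality $k\ge2\mu$ holds for all $W$ with $|W|\le r$ exactly when $R\le2L_{min}$. One direction was just proved, and the other follows from Lemma~\ref{code} and Theorem~\ref{upper}. Each $k$ can be found in polynomial time by the algorithm of \cite{HI}.
\end{proof}

\begin{example}
The capacity in Example~\ref{ex} is exactly $5r/2$. To see this, we bound the value of every labeling from below. If all edges of some bundle have positive cost, the value is at least $(6r-r)/2$. Otherwise $\lambda(v)=\emptyset$, $\lambda(u_1)\subseteq\{2\}$ and $\lambda(u_2)\subseteq\{1\}$, and there are three cases up to symmetry.
\begin{itemize}
\item If $\lambda(\rho)=\{1,2,3\}$, each set $P_j\cup O_j$ costs at least $3r$, and the value is at least $5r/2$.
\item If $\lambda(\rho)=\{3\}$, the cost is at least $4r$, and the value is at least $3r$.
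\item If $\lambda(\rho)=\{1\}$, then either $\lambda(u_1)=\{2\}$ and the cost is at least $4r$, or $\lambda(u_1)=\emptyset$ and $c(\lambda)-|C_3|\ge3r$. The value is again at least $3r$.
\end{itemize}
\end{example}

\section{Integer Rates With at Most Two Wiretapped Edges}\label{s5}
We now allow any number of sources. Fix an integer $1\le R\le C_{min}$ and add the $R$ output edges.

For each $j$, consider the node sets that contain $\sigma_j$, omit $\rho'$, and have exactly $R$ outgoing edges. These are the source sides of the minimum cuts between $\sigma_j$ and $\rho'$. There is therefore a smallest one, $V_j$, and a maximum flow computation finds it. Every node of $V_j$ is reachable from $\sigma_j$ inside $V_j$. Define
\begin{itemize}
\item $T_j$, the set of the $R$ edges leaving $V_j$;
\item $E_j$, the set of edges with both ends in $V_j$;
\item $F_j$, the set of edges with tail in $V_j\setminus\{\sigma_j\}$.
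\end{itemize}
For $Q\subseteq F_j$, put $\Gamma_j(Q)=E_j\cap\bigcup_{e\in Q}\Gamma(e)$.

An edge is \emph{covered} if it lies in some $E_j$. Suppose that all edges of $E$ are covered. For a pair of edges $W\subseteq E$, let $I(W)=\{j:W\cap E_j\neq\emptyset\}$. We call $W$ an \emph{obstruction} if $mincut(S,W)=2$ and there are edge sets $Q$ and $N\supseteq W$ such that
\begin{equation}\label{obs}
|N|=|Q|+1,\qquad Q\subseteq F_j\ \text{ and }\ \Gamma_j(Q)=N\quad\text{for all }j\in I(W).
\end{equation}
Informally, the keys of all sources that can protect $W$ obey the same $|Q|$ equations in $|Q|+1$ unknowns, so together they act as a single key.

\begin{theorem}\label{two}
Let $r\in\{1,2\}$, and let $1\le R\le C_{min}$ be an integer. For every network and every field, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Ch\ge R$.
\item[(ii)] There is a secure linear code of rate exactly $R$.
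\item[(iii)] Every edge of $E$ is covered and, if $r=2$, there is no obstruction.
\end{enumerate}
Condition (iii) can be tested in polynomial time.
\end{theorem}

The proof uses two lemmas. Let $\Phi_j$ be the submatrix of the system (\ref{gen}) with rows $F_j$ and columns $E_j$.

\begin{lemma}\label{supp}
The vectors of $\K_j$ vanish outside $E_j$, and $\K_j=\ker\Phi_j$. The rows of $\Phi_j$ are independent. Some vector of $\K_j$ is nonzero on every edge of $E_j$.
\end{lemma}
\begin{proof}
When only $\sigma_j$ sends, the map to the output edges has rank $R$ and factors through the $R$ values on $T_j$. So a vector of $\K_j$ vanishes on $T_j$, and then on every edge outside $E_j$. The equations that remain are the rows of $\Phi_j$. Their number is $|E_j|+R-|Out(\sigma_j)|=|E_j|-\dim\K_j$, so they are independent.

Let $e\in E_j$. Suppose that a set $C$ of at most $R$ edges meets all paths from $\sigma_j$ to $e$ and to the output edges. The nodes reachable from $\sigma_j$ without using $C$ form the source side of a minimum cut, and that cut is $C$. This side contains $V_j$, and hence both ends of $e$. So some path to $e$ avoids $C$, a contradiction. Thus the map from $\sigma_j$ to $e$ and the output edges has rank $R+1$, and some vector of $\K_j$ is nonzero at $e$. As $\F_q(\theta)$ is infinite, one vector works for all $e\in E_j$.
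\end{proof}

\begin{lemma}\label{pair}
Suppose that every edge of $E$ is covered, and let $W=\{a,b\}$ satisfy $mincut(S,W)=2$. Then $\dim\sum_j\K_j(W)\le1$ if and only if $W$ is an obstruction. This can be tested in polynomial time.
\end{lemma}
\begin{proof}
Write $I=I(W)$. For $j\notin I$ we have $\K_j(W)=0$. If (\ref{obs}) holds, then for every $j\in I$ the projection $\K_j(N)$ lies in the kernel of the same $Q\times N$ matrix. This matrix has independent rows, so its kernel is a line.

Conversely, suppose that the dimension is at most one. Since $a$ and $b$ are covered, $\sum_j\K_j(W)$ is a line $y_b=\xi y_a$ with $\xi\ne0$. For $j\in I$, the space $\K_j(W)$ equals this line, and $W\subseteq E_j$. Fix such a $j$. By Lemma~\ref{supp}, there is a unique row vector $\nu$ with
\[
\nu\,\Phi_j\,y=y_b-\xi y_a\qquad\text{for all }y .
\]
Let $Q_j$ be its support, and let $N_j=\Gamma_j(Q_j)$. Then $W\subseteq N_j$.

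Delete the columns $a$ and $b$ from $\Phi_j$. The left kernel of the remaining matrix is spanned by $\nu$, so $Q_j$ is its only minimal dependent set of rows. The nonzero entries are distinct indeterminates. Hence a set of rows is independent exactly when it can be matched to distinct columns \cite{Ed}. By Hall's theorem, the rows $Q_j$ meet exactly $|Q_j|-1$ of the remaining columns. Therefore $|N_j|=|Q_j|+1$.

It remains to show that $(Q_j,N_j)$ does not depend on $j$. Choose $y\in\K_j$ that is nonzero on all of $E_j$, and let $\partial$ be the formal derivative with respect to $\theta_{e,d}$. Differentiating $\Phi_jy=0$ and $y_b=\xi y_a$ gives
\[
(\partial\xi)\,y_a=\partial y_b-\xi\,\partial y_a=\nu\,\Phi_j\,\partial y=-\nu\,(\partial\Phi_j)\,y .
\]
The right side equals $-\nu_ey_d$ if $\theta_{e,d}$ occurs in $\Phi_j$, and is zero otherwise. Thus $\partial\xi\neq0$ exactly when $e\in Q_j$ and $d\in\Gamma(e)\cap E_j$. Every row of $\Phi_j$ is nonzero, so these pairs $(e,d)$ determine both $Q_j$ and $N_j$. Since $\xi$ is the same for all $j\in I$, condition (\ref{obs}) follows.

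For the test, check for each $j\in I$ that a maximum matching of the rows $F_j$ into the columns $E_j\setminus W$ misses exactly one row. Let $Q_j$ be the set of rows missed by some maximum matching. Then check that these sets coincide and satisfy (\ref{obs}).
\end{proof}

\noindent{\bf Proof of Theorem~\ref{two}.}
Assume (iii). By Lemmas~\ref{supp} and~\ref{pair}, every $W$ with $|W|\le r$ satisfies $\dim\sum_j\K_j(W)=mincut(S,W)$. Lemma~\ref{code} gives (ii), and (ii) implies (i). The running time follows from Lemma~\ref{pair}.

Now assume that (iii) fails. Take any secure code with $l\le Rn$, and put $\epsilon=Rn-l$. We show that $n=O(\epsilon)$, with a constant that depends only on $\N$. A code of higher rate can be shortened by fixing message symbols to zero, so this disproves (i).

Split the decoded sum into $R$ pieces of at most $n$ symbols, and place them on the output edges. Lemma~\ref{ent}(b) then applies to each $T_j$. Every edge outside $E_j$ is a function of $X_{-j}$ and of the edges of $T_j$ that are not later than it. Hence, for every edge set $D$ disjoint from $E_j$,
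\begin{equation}\label{tight}
\kappa_j(Y_D)\le\epsilon,\qquad H(Y_e\mid Y_{D_{<e}})\ge n-\epsilon\quad\text{for }e\in T_j .
\end{equation}

Suppose first that some edge of $E$ is not covered, and let $a$ be the earliest one. Its tail is a source or the head of a covered edge, so $a\in T_j$ for some $j$. Security, Lemma~\ref{ent}(a) and (\ref{tight}) give
\[
n-\epsilon\le H(Y_a)=\kappa_S(Y_a)\le s\epsilon .
\]

Suppose now that all edges are covered, that $r=2$, and that an obstruction exists. Choose an obstruction $W$ for which the sum of the positions of its edges is least. Let $Q$ and $N$ be as in (\ref{obs}), and let $I=I(W)$.

We claim that each edge $b\in W\cap Q$ lies in $T_k$ for some $k\notin I$. Suppose not, and write $W=\{a,b\}$. For $k\notin I$, the edge $b$ lies in neither $E_k$ nor $T_k$, so $tail(b)\notin V_k$. Take two edge-disjoint paths from the sources that end in $a$ and in $b$. Since $b\in Q$ does not leave a source, some edge $d$ comes just before $b$ on its path. This edge is covered, and it lies in no $E_k$ with $k\notin I$. Thus $d\in N$ and $I(\{a,d\})=I$. So $\{a,d\}$ is an earlier obstruction, a contradiction. This proves the claim.

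Put $h_e=H(Y_e\mid Y_{W_{<e}})$ for $e\in W$, and let $w=|W\setminus Q|$. The claim and (\ref{tight}) give
\begin{equation}\label{wlow}
H(Y_W)\ge\sum_{e\in W\setminus Q}h_e+(2-w)n-2\epsilon .
\end{equation}

Let $D$ be the set of all edges, including the output edges, that lie outside $\bigcup_{j\in I}E_j$. It is disjoint from $N$. Security, Lemma~\ref{ent}(a) and (\ref{tight}) give
\[
H(Y_W)\le\kappa_I(Y_N)+s\epsilon\le H(Y_N\mid Y_D)+\kappa_I(Y_D)+s\epsilon\le H(Y_N\mid Y_D)+2s\epsilon .
\]
Expand $H(Y_N\mid Y_D)=H(Y_{N\cup D})-H(Y_D)$ by the chain rule. For $e\in Q$, all edges entering $tail(e)$ lie in $N\cup D$, so $e$ contributes zero to $H(Y_{N\cup D})$. The net contributions are therefore as follows.
\begin{itemize}
\item An edge of $N\cap Q$ contributes zero.
\item An edge of $Q\setminus N$ lies in $D$ and in $T_j$ for $j\in I$. By (\ref{tight}), it contributes at most $-(n-\epsilon)$.
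\item Every other edge of $D$ contributes at most zero.
\item An edge of $N\setminus Q$ contributes at most $n$, and at most $h_e$ if it lies in $W$.
\end{itemize}
Since $|N\setminus Q|=|Q\setminus N|+1$, we conclude that
\[
H(Y_W)\le\sum_{e\in W\setminus Q}h_e+(1-w)n+O(\epsilon).
\]
Comparing with (\ref{wlow}) gives $n=O(\epsilon)$.\hfill\rule{2mm}{2mm}\par\medskip

\begin{corollary}\label{floor}
For $r\le2$, the integer part of $\Ch$ does not depend on the field and can be computed in polynomial time. In particular, one can decide in polynomial time whether a given integer upper bound is tight.
\end{corollary}

\section{Dependence on the Field}\label{s6}
The two characterizations above involve only the graph and $r$. We show that no such characterization holds for all networks, even for the single question of whether the capacity equals $C_{min}$.

\begin{theorem}\label{field}
Let $p$ be a prime and let $r\ge p+1$. There is a network with $p+3$ sources and $C_{min}=2p+1$ such that $\Ch=C_{min}$ over $\F_q$ if and only if $p\nmid q$.
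\end{theorem}
\begin{proof}
Put $m=p+1$ and $R=2p+1$, and let the indices $i,j,k$ range over $0,\dots,p$. The sources are $\alpha_0,\dots,\alpha_p$, $\tau$ and $\omega$. We write $X_j=(M_j,K_j)$ for the input of $\alpha_j$.

A \emph{gate} of width $w$ is a pair of nodes joined by $w$ parallel edges, and its value is what these edges carry. A gate \emph{reads} an earlier gate of width $w'$ through $w'$ edges from the head of that gate to its own tail. It reads a source through a bundle of parallel edges, whose size is a large number depending on $p$ and $r$. The gates are the following.
\begin{center}
\begin{tabular}{lll}
gate & width & reads\\\hline
$x_{ji}$, $j\ne i$ & $1$ & $\alpha_j$, $\tau$\\
$x_{ii}$ & $1$ & $\alpha_i$, $\omega$\\
$b_i$ & $1$ & all $x_{ji}$ with $j\ne i$, and $\tau$\\
$t_i$ & $1$ & $b_i$, $x_{ii}$, $\omega$\\
$z$ & $p$ & $t_0,\dots,t_p$, $\tau$, $\omega$\\
$g$ & $m$ & $t_0,\dots,t_p$, $\alpha_0,\dots,\alpha_p$, $\omega$
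\end{tabular}
\end{center}
The sink reads $z$, $g$ and $\omega$. Write $b=(b_i)_i$, $t=(t_i)_i$, $x_j=(x_{ji})_i$ and $x=(x_j)_j$. The gates $z$ and $g$ separate $\alpha_0$ from $\rho$, so $C_{min}\le R$.

\emph{A code of rate $R$ when $p\nmid q$.} Write each message as $(A,B)$, where $A$ has coordinates $1,\dots,p$ and $B$ has coordinates $0,\dots,p$. Source $\alpha_j$ picks a uniform key $K_j\in\F_q$ and puts $A_{j0}=0$. Set
\[
x_{ji}=A_{ji}+K_j,\qquad b_i=B_{\tau i}+\sum_{j\ne i}x_{ji},\qquad t_i=b_i+x_{ii}.
\]
The gate $z$ knows $B_\tau$, so it obtains $\sum_jA_j$ from the differences $t_i-t_0$. It outputs the sum of the $A$-parts of all messages. The gate $g$ knows all $x_{ji}$, so it obtains $B_\tau$ from $t$. It outputs the sum of the $B$-parts.

The map $(K_j)_j\mapsto(\sum_{j\ne i}K_j)_i$ has determinant $\pm p$, which is nonzero in $\F_q$. Hence $b$ is uniform and independent of the messages. Every other gate shares one of the sources $\tau,\omega$ with all its readers, and we mask its value by a fresh one-time pad from that source. Each symbol sent through a bundle is split into $r+1$ additive shares on distinct edges, using fresh randomness. The resulting code is secure. This also shows that $C_{min}=R$.

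\emph{The converse when $p\mid q$.} Take a secure $(l,n)$ code and put $\epsilon=Rn-l\ge0$. Write $Y\preceq Y'$ if $H(Y\mid Y')=O(\epsilon)$, with constants depending only on $p$. We show that $n=O(\epsilon)$. Put $M=(M_0,\dots,M_p)$ and $\Sigma=\sum_jM_j$.

Both $(b,z)$ and $(t,z)$ are cuts of size $R$ for $\tau$. By Lemma~\ref{ent}(b), we have $H(b)\ge mn-\epsilon$ and $\kappa_\tau(b)\le\epsilon$. Since $m\le r$, the wiretapper may observe $b$. As $b$ does not depend on $X_\omega$, Lemma~\ref{ent}(a) gives
\[
H(b\mid M,X_\tau,X_\omega)\ge mn-2\epsilon .
\]
The second cut gives $H(t_i\mid x_{ii},X_\omega)\ge n-\epsilon$. Since $t_i$ is a function of $(b_i,x_{ii},X_\omega)$, it follows that $H(b_i\mid t_i,x_{ii},X_\omega)\le\epsilon$. By averaging, we can fix values of $X_\tau$ and $X_\omega$ for which
\begin{equation}\label{f1}
H(b\mid M)\ge mn-O(\epsilon),\qquad b_i\preceq(t_i,X_i)\quad\text{for all }i .
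\end{equation}
These values stay fixed from now on. Then $x_j$ is a function of $X_j$, $t_i$ is a function of $(x_{ji})_j$, and $z$ is a function of $t$.

The pair $(z,g)$ determines $\Sigma$ and has entropy at most $Rn$. Hence $z\preceq\Sigma$ and $H(z)\ge pn-\epsilon$, so that $H(t\mid z)\le n+\epsilon$. Also $(x_j,g,X_{-j})$ determines $M_j$, so $I(x_j;M_j)\ge pn-\epsilon$ and $H(x_j\mid M_j)\le n+\epsilon$. Comparing (\ref{f1}) with $H(b\mid M)\le H(x\mid M)=\sum_jH(x_j\mid M_j)$, we get
\begin{equation}\label{f2}
x\preceq(b,M),\qquad H(x_j\mid M_j)\ge n-O(\epsilon),\qquad H(x_j)\ge mn-O(\epsilon).
\end{equation}

Given $M$, the value $b_i$ is independent of $X_i$. So (\ref{f1}) gives
\[
H(t_i\mid M)\ge H(t_i\mid M,X_i)\ge H(b_i\mid M)-O(\epsilon)\ge n-O(\epsilon).
\]
Since $z\preceq M$, we also have $H(t_0\mid z)\ge n-O(\epsilon)$ and $H(t\mid M)\le n+O(\epsilon)$. Therefore
\begin{equation}\label{f3}
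t\preceq(t_i,M)\quad\text{for all }i,\qquad t\preceq(z,t_0)\preceq(\Sigma,t_0).
\end{equation}
The triple $(x_{ji},M,X_{-j})$ determines $t_i$ and $b_j$. Up to $O(\epsilon)$, it then determines $t$ by (\ref{f3}), all of $b$ by (\ref{f1}), and $x_j$ by (\ref{f2}). By independence of the sources, $x_j\preceq(x_{ji},M_j)$. With (\ref{f2}) this gives $H(x_{ji}\mid M_j)\ge n-O(\epsilon)$, and hence
\begin{equation}\label{f4}
I(x_{ji};M_j)=O(\epsilon)\quad\text{for all }i,j .
\end{equation}

Independently for each $j$, let $X_j'$ be a conditionally independent copy of $X_j$ given $x_{j1}$. Primes denote the values computed from these copies, which have the same joint distribution as the originals. Note that $t_1'=t_1$. Put
\[
\Omega_j=(X_j,X_j'),\qquad U_j=(x_{j0}',M_j),\qquad U=(U_0,\dots,U_p).
\]
The $\Omega_j$ are independent given $U$. By (\ref{f4}),
\begin{equation}\label{f5}
I(X_j';M_j)=O(\epsilon),\qquad I(M_j';U_j)\le I(M_j';x'_{j0})+I(X_j';M_j)=O(\epsilon).
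\end{equation}

Since $U$ determines $t_0'$, the second part of (\ref{f3}), applied to the copies, gives $t_1\preceq(\Sigma',U)$. Thus for each $k$,
\[
b_k\preceq(t_k,X_k)\preceq(t_1,M,X_k)\preceq(\Sigma'-M_k',\Omega_k,U).
\]
Both $b_k$ and $\Sigma'-M_k'$ are functions of the $\Omega_j$ with $j\ne k$. We may therefore drop $\Omega_k$ and obtain $b_k\preceq(\Sigma'-M_k',U)$.

We now use the characteristic. The sum $\Sigma'-M_k'$ has exactly $p$ terms, so it equals $\sum_{j\ne k}(M_j'-M_0')$. It is therefore a function of $\Theta=(M_j'-M_0')_{j=1}^p$. By (\ref{f2}),
\[
x_{01}\preceq(b,M)\preceq(\Theta,U).
\]
On the other hand, (\ref{f5}) gives
\[
I(\Omega_0;\Theta\mid U)\le pl-\sum_{j=1}^pH(M_j'\mid U_j)=O(\epsilon).
\]
Hence $H(x_{01}\mid U)=O(\epsilon)$. But $x_{01}=x_{01}'$, so (\ref{f2}) and (\ref{f5}) give
\[
H(x_{01}\mid U)=H(x_{01}'\mid x_{00}',M_0)\ge H(x_{01}'\mid x_{00}')-I(X_0';M_0)\ge n-O(\epsilon).
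\]
Thus $n=O(\epsilon)$, and the capacity is strictly less than $R$.
\end{proof}

\begin{remark}
Take $p=2$, so that there are five sources and $r\ge3$. An upper bound that depends only on $(\N,r)$ and holds over all fields is at least $5$ on this network. It is therefore not tight over $\F_2$. This applies to (\ref{gby}), to (\ref{xgl}), and to every refinement of them of the same kind. It also shows that Corollary~\ref{floor} fails for every $r\ge3$.
\end{remark}

\section{Conclusions}\label{s7}
In this paper, we determined the secure computing capacity of the sum for all networks with two sources. For any number of sources and at most two wiretapped edges, we determined its integer part. In both cases linear codes attain the rates in question, and the answer depends only on the graph and the security level. With five sources and three wiretapped edges, even the integer part can depend on the characteristic of the field.

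Two questions remain open. We do not know whether the capacity is independent of the field for three or four sources. We also have not determined its fractional part for $r\le2$ and more than two sources.

\end{document}
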